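\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cea}{{\em cea\/}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\TT}{{(\TL|\TL)}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\C}{\complement}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\pr}{\Pr\nolimits}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}
\newcommand{\PREV}{{\bullet}}
\newcommand{\PDIA}{\blacklozenge}
\newcommand{\blank}{\square}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Cov}{Cov}

\title{Independence of Conditional Events\\ Under All Positive Probability Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
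In this paper we ask which conditional events over a finite space
$\Omega$ are independent under {\em every\/} strictly positive
probability assignment.

For Boolean combinations of simple conditionals in the product space
conditional event algebra we give a complete answer: they must depend on
disjoint sets of nodes of a tree of subsets of $\Omega.$ More generally,
we classify the statistics of a ranking which are uncorrelated under all
Plackett--Luce distributions. In particular, pairwise independence for
all positive assignments implies mutual independence.

The temporal calculus $\TT$ behaves differently. For $|\Omega|\geq3,$ no
probability preserving Boolean embedding of the product space algebra
into two-valued temporal conditionals preserves this independence. Yet
past temporal logic, although it cannot count, contains infinitely many
mutually independent copies of itself. They come from sliding block
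codes which extract independent streams of samples from one i.i.d.\
sequence of unknown positive distribution.
\end{abstract}

\tableofcontents

\section{Preliminaries and statement of the problem}

\subsection{The problem of independent conditionals}

A conditional event algebra (\cea) treats ``$a$ given $b$'' as an object
$(a|b),$ which can be combined with other such objects. In the product
space \cea{} $\PS$ of van Fraassen \cite{vF} and Goodman and Nguyen
\cite{GN}, an experiment is repeated until $b$ happens, and $(a|b)$ is
true if $a$ happens in that trial. Tyszkiewicz, Hoffmann and Ramer
\cite{THR} embedded $\PS$ into their temporal calculus $\TT$ \cite{TRH},
where conditionals are stochastic processes. One of their objections to
\cea's was that these do not explain what makes two conditionals
independent when the conditionals are compound, or when their arguments
are dependent.

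The results of \cite{THR} concern describing independence by equalities
between probabilities. We ask instead for its structural causes:

\begin{quote}\sl
Which conditionals are independent whatever positive probabilities are
assigned to the atomic events?
\end{quote}

We call such conditionals {\em universally independent.} For ordinary
events the notion is empty, since one of the two must be $\varnothing$
or $\Omega.$ For conditionals it is not. It has long been known that in
$\PS$ the conditional $(a|b)$ is independent of $b$ and of the events
disjoint from $b,$ and McGee \cite{McGee} bases his theory on a principle
of this kind.

We find all universal independences between flat $\PS$ expressions, that
is, Boolean combinations of simple conditionals. Each is explained by a
tree of nested events (Theorem \ref{tree}). Since there are only
finitely many such events up to null sets, this also lists the
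independences which hold under almost every single assignment.

We then turn to $\TT.$ Two-valued Boolean embeddings cannot preserve
these independences once there are three atoms (Theorem \ref{noembed}).
However, $\TT$ has many of its own: already over one basic event,
temporal logic contains infinitely many universally independent copies
of itself (Theorem \ref{copies}).

\subsection{Earlier work}

Flaminio, Godo and Hosni \cite{FGH} showed that the atoms of the Boolean
algebra of conditionals correspond to rankings of the atomic events. The
distribution which $\PS$ puts on them is that of Luce and Plackett
\cite{Luce,Plackett}. Independence structures of rankings are studied in
\cite{Csiszar,HG,Perez}, and the algebraic relations of the
Plackett--Luce model in \cite{SW}. That trees yield independent
statistics in this model is a standard consequence of the lack of memory
of the exponential distribution. Our contribution is the converse. The
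closest result we know is due to Miklau and Suciu \cite{MS}: two Boolean
functions are independent under all product measures iff they have no
essential variable in common. There the coordinates are given in
advance. Here they have to be recovered from the functions.

Codes which work for an unknown source distribution appear in
\cite{MP,HHPR}, but these cut the input into blocks by counting, or use
windows of unbounded length. Our construction borrows three ideas:
markers, from finitary coding \cite{KS}; sparse patterns which exclude
their own shifts, from synchronization codes \cite{Lev}; and duels
between candidate positions, from string matching \cite{Vishkin}. We are
not aware of an earlier construction of independent sliding block
factors valid for all positive source distributions at once.

\section{The tools}

\subsection{Temporal conditionals}

Let $\Omega$ be the finite set of atomic events, $|\Omega|\geq2.$ Events
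are subsets of $\Omega.$ An {\em assignment\/} is a probability vector
$p$ on $\Omega$ with all entries positive. Sequences of atoms carry the
product measure.

The formulas of $\TL$ are built from events by Boolean connectives,
$\PREV$ (``previously'') and $\Since,$ and are evaluated at the last
position of a word in $\Omega^+.$ Here $\PREV\varphi$ is false at the
first position, and $\varphi\Since\psi$ says that $\psi$ holds at some
position up to the present one and $\varphi$ at all later ones. We write
$\PDIA\varphi$ for $\mathit{true}\Since\varphi.$ The conditional
$c=(\varphi|\psi)\in\TT$ has the value of $\varphi$ where $\psi$ holds,
and is undefined elsewhere. Its values on the prefixes of a random
sequence form a process $\ce{c}.$ As in \cite{THR}, conditionals are
independent if these entire processes are.

We identify $\varphi$ with $(\varphi|\mathit{true}).$ Let
$\pr_n(\varphi)$ be the probability of $\varphi$ at time $n.$ The limit
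$\Pr(\varphi)=\lim_n\pr_n(\varphi)$ exists for every $\varphi\in\TL,$ and
the asymptotic probability of $(\varphi|\psi)$ is
$\Pr(\varphi\land\psi)/\Pr(\psi)$ whenever $\Pr(\psi)>0$ \cite{TRH}.

\subsection{Product space \cea{} and rankings}

In $\PS$ the simple conditional $(a|b)$ is the set of infinite sequences
which have a letter in $b,$ and whose first such letter is in $a.$ {\em
Flat expressions\/} combine simple conditionals by $\land,\lor,\sim,$
read as set operations. Their product measure is denoted $\pr_o.$

A {\em ranking\/} of a finite set $N$ is a word
$\sigma=\sigma_1\dots\sigma_n$ listing each element of $N$ once. For
positive weights $p=(p_x)_{x\in N}$ and $S\subseteq N$ write
$p_S=(p_x)_{x\in S}$ and $p(S)=\sum_{x\in S}p_x,$ and let
\begin{equation}\label{PL}
P_p(\sigma)=\prod_{k=1}^{n-1}
\frac{p_{\sigma_k}}{p(\{\sigma_k,\dots,\sigma_n\})}.
\end{equation}
This is the law of the increasing order of independent exponential
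variables $E_x$ of rates $p_x.$ For an assignment $p$ on $N=\Omega,$ it
is also the law of the order in which the atoms first appear in a random
sequence.

That order determines the value of every flat expression. Conversely,
each ranking is described by a conjunction of conditionals
$(\{x\}|\{x,y\}).$ So, up to null sets, flat expressions denote exactly
the sets of rankings of $\Omega.$ We call these sets {\em $\PS$ events.}

For a real function $f$ on rankings let
$\hat f(p)=\sum_\sigma f(\sigma)P_p(\sigma).$ This rational function is
homogeneous of degree $0,$ so we need not normalize $p.$ For nonempty
$S\subseteq N,$ let $\sigma|_S$ be the ranking induced on $S.$ Let
$\sigma/S$ be obtained by renaming the first element of $S$ in $\sigma$
to $*$ and deleting the other elements of $S.$ It is a ranking of
$N/S=(N\setminus S)\cup\{*\}.$ The following facts are standard.

\begin{lemma}\label{basic}\
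\begin{enumerate}
\item The linear map $f\mapsto\hat f$ is injective.
\item The rankings $\sigma|_S$ and $\sigma/S$ are independent. They have
the laws \eqref{PL} with weights $p_S$ and $(p(S),p_{N\setminus S}),$
respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p_{\sigma_k}=\varepsilon^k$ and $\varepsilon\to0$ we have
$\hat f(p)\to f(\sigma),$ which gives 1. For 2., the variable
$\min_{x\in S}E_x$ is exponential of rate $p(S),$ and by lack of memory it
is independent of $\sigma|_S.$ This pair is independent of
$(E_y)_{y\notin S}.$
\end{proof}

\section{Independence in the product space \cea}

\subsection{Trees}

Two sets {\em cross\/} if they intersect and neither contains the other.

\begin{definition}
A {\em tree\/} on $N$ is a family of nonempty subsets of $N,$ no two of
which cross, containing $N$ and all singletons. Its members with at least
two elements are {\em nodes.} The maximal members properly contained in a
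node $v$ are its {\em children;} they partition $v.$ For a ranking
$\sigma$ of $N,$ let $\sigma[v]$ be the order in which the children of
$v$ first appear in $\sigma.$
\end{definition}

E.g., if the children of $b$ are $ab$ and $a^\C b$ (juxtaposition denotes
intersection), then $\sigma[b]$ amounts to the value of $(a|b).$

\begin{theorem}\label{tree}
Let $\F_1,\dots,\F_k$ be sets of real functions on the rankings of $N.$
The following are equivalent:
\begin{enumerate}
\item $\Cov_p(f,g)=0$ for all positive $p$ and all $f\in\F_i,$
$g\in\F_j$ with $i\neq j.$
\item The families $\F_1,\dots,\F_k$ are mutually independent for all
positive $p.$
\item There is a tree on $N$ and a colouring of its nodes by $1,\dots,k,$
such that every $f\in\F_i$ is a function of the orders $\sigma[v]$ at
the nodes $v$ of colour $i.$
\end{enumerate}
\end{theorem}

We will read the tree off the denominators of the functions $\hat f.$

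\subsection{Poles}

By \eqref{PL}, the reduced denominator of $\hat f$ is a product of {\em
distinct\/} linear forms $p(S)$ with $|S|\geq2.$ We call the sets $S$
occurring in it the {\em poles\/} of $f.$ If there are none, then
$\hat f$ is a polynomial of degree $0,$ and $f$ is constant by Lemma
\ref{basic}.

\begin{lemma}\label{swap}
If $f(\alpha xy\beta)\neq f(\alpha yx\beta),$ then $f$ has a pole which
contains $x$ and $y,$ and no letter of the word $\alpha.$
\end{lemma}
\begin{proof}
Let $m=|\alpha|.$ For $s,t>0$ substitute
\[p_{\alpha_i}=\varepsilon^i,\qquad p_x=s\varepsilon^{m+1},\qquad
p_y=t\varepsilon^{m+1},\qquad p_{\beta_i}=\varepsilon^{m+1+i}.\]
As $\varepsilon\to0,$ the value of $\hat f$ tends to
\[\frac{sf(\alpha xy\beta)+tf(\alpha yx\beta)}{s+t},\]
in which $s+t$ does not cancel. This finite nonzero limit is the quotient
of the lowest coefficients, with respect to $\varepsilon,$ of the
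numerator and the denominator of $\hat f.$ The lowest coefficient of a
form $p(S)$ is $1,$ $s,$ $t$ or $s+t.$ So it is $s+t$ for some pole $S,$
and this means that $S$ contains $x,y$ and avoids $\alpha.$
\end{proof}

\begin{lemma}\label{module}
Suppose a nonempty set $S$ crosses no pole of $f.$ Then $f$ is a function
of $\sigma|_S$ and $\sigma/S.$ If, moreover, $S$ contains no pole of $f,$
then $f$ is a function of the first letter of $\sigma|_S$ and of
$\sigma/S.$
\end{lemma}
\begin{proof}
Let $z$ be the first element of $S$ in $\sigma.$ Consider adjacent
letters $x\in S$ and $y\notin S,$ both later than $z.$ A pole containing
$x,y$ but not $z$ would cross $S,$ so by Lemma \ref{swap} exchanging them
does not change $f.$ By such exchanges we gather the elements of
$S\setminus\{z\}$ directly after $z.$ The resulting ranking is determined
by $\sigma|_S$ and $\sigma/S.$

A pole containing $x,y\in S\setminus\{z\}$ but not $z$ would have to lie
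inside $S.$ So under the additional assumption we may also permute the
gathered letters freely.
\end{proof}

For $|S|\geq2$ let $H_S$ be the hyperplane $p(S)=0$ in $\mathbb{R}^N.$
Define the rational function $\Res_Sf$ on $H_S$ as the restriction of
$p(S)\hat f(p).$ It is nonzero iff $S$ is a pole of $f.$

\begin{lemma}\label{residue}\
\begin{enumerate}
\item $\Res_Sf$ is homogeneous of degree $1$ in the variables $p_S.$
\item Let $S$ and $T$ cross. A nonzero rational function on $H_S$ which
is homogeneous in $p_S$ has the factor $p(T)$ neither in its reduced
numerator nor in its reduced denominator.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the rankings whose last $|S|$ letters form $S$ contribute to
$\Res_Sf.$ For such a ranking, the first $|N\setminus S|$ factors of
\eqref{PL} do not depend on $p_S$ when restricted to $H_S.$ The product of
the other factors and $p(S)$ depends only on $p_S,$ and has degree $1.$
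This proves 1.

In 2., if $p(T)$ were a factor, then by scaling $p_S$ so would be
$\lambda p(S\cap T)+p(T\setminus S)$ for every $\lambda\neq0.$ Since $S$
and $T$ cross, the forms $p(S\cap T)$ and $p(T\setminus S)$ are linearly
independent on $H_S.$ We would get infinitely many nonproportional
factors of a nonzero polynomial.
\end{proof}

\subsection{Uncorrelated functions}

\begin{lemma}\label{cross}
Let $\Cov_p(f,g)=0$ for all positive $p,$ and let $S$ be a pole of $f.$
Then $S$ is not a pole of $g,$ the restriction of $\hat g$ to $H_S$ is
invariant under scaling of $p_S,$ and $S$ crosses no pole of $g.$
\end{lemma}
\begin{proof}
We have $\widehat{fg}=\hat f\hat g$ as rational functions. The
denominator on the left has no repeated factor, so $S$ is not a pole of
$g.$ Hence
\[\hat g|_{H_S}=\Res_S(fg)/\Res_Sf,\]
and the invariance follows from Lemma \ref{residue}.

Suppose a pole $T$ of $g$ crosses $S.$ Write $\hat g=A/(p(T)B),$ where
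$A$ is a polynomial and $B$ is a product of forms $p(T')$ with
$T'\neq S,T.$ The only nonzero $0$--$1$ vectors in the span of the
indicator vectors of two crossing sets are those two vectors. Therefore
$B$ does not vanish identically on $H_S\cap H_T.$ Neither does $A,$ by
Lemma \ref{residue} applied to $\Res_Tg=(A/B)|_{H_T}$ with the roles of
$S$ and $T$ exchanged. So $\hat g|_{H_S}$ is nonzero and has the factor
$p(T)$ in its reduced denominator, which contradicts Lemma
\ref{residue}.
\end{proof}

The next lemma says that a function of rankings is determined by its
expectation to first order in one of the weights.

\begin{lemma}\label{first-order}
Let $h$ be a function on the rankings of $M\cup\{*\},$ where $*$ has
weight $s$ and $M\neq\varnothing$ has weights $q.$ If
$\hat h(s,q)=O(s^2)$ as $s\downarrow0$ for every positive $q,$ then
$h=0.$
\end{lemma}
\begin{proof}
Let $m=|M|.$ For a ranking $\rho$ of $M$ and $0\leq i\leq m,$ let
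$\rho^i$ be $\rho$ with $*$ inserted after $i$ letters. Letting
$s\downarrow0$ gives $\sum_\rho h(\rho^m)P_q(\rho)=0,$ so all
$h(\rho^m)$ vanish by Lemma \ref{basic}. Dividing by $s$ before taking
the limit now gives
\[\sum_\rho P_q(\rho)\sum_{i=0}^{m-1}
\frac{h(\rho^i)}{q(\{\rho_{i+1},\dots,\rho_m\})}=0.\]
Given that the variables $(E_x)_{x\in M}$ come in the order $\rho,$ the
gap $E_{\rho_{i+1}}-E_{\rho_i}$ has mean
$1/q(\{\rho_{i+1},\dots,\rho_m\}),$ where $E_{\rho_0}=0.$ So the left-hand
side is the expectation of $\Phi(E),$ where
\[\Phi(t)=\sum_{i=0}^{m-1}h(\rho^i)(t_{\rho_{i+1}}-t_{\rho_i})
\qquad\text{for }0=t_{\rho_0}<t_{\rho_1}<\dots<t_{\rho_m}.\]
This expectation is $\prod_xq_x$ times the Laplace transform of $\Phi$ at
$q.$ By uniqueness of Laplace transforms $\Phi=0$ almost everywhere, and
thus all $h(\rho^i)$ vanish.
\end{proof}

\begin{lemma}\label{blind}
Under the assumptions of Lemma \ref{cross}, if $S$ contains no pole of
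$g,$ then $g$ is a function of $\sigma/S.$
\end{lemma}
\begin{proof}
If $S=N,$ then $g$ is constant. Otherwise put $s=p(S)$ and
$q=p_{N\setminus S}.$ By Lemmas \ref{cross} and \ref{module},
$g(\sigma)=g_x(\sigma/S),$ where $x$ is the first letter of $\sigma|_S.$
By Lemma \ref{basic},
\[\hat g(p_S,q)=\sum_{x\in S}\frac{p_x}{s}\,\hat g_x(s,q).\]
Fix a positive $q.$ Every pole of $g$ has an element outside $S,$ so
$\hat g(\cdot,q)$ is smooth near every nonnegative $p_S,$ including
$p_S=0.$ Writing $\mathbf{e}_x$ for the unit vectors, we get
$\hat g(s\mathbf{e}_x,q)=\hat g_x(s,q)$ for $s>0$ by continuity.

For $x,y\in S$ the point $(t(\mathbf{e}_x-\mathbf{e}_y),q)$ lies in
$H_S.$ By Lemma \ref{cross}, the value of $\hat g$ there is constant for
small $t.$ Hence the partial derivatives of $\hat g$ with respect to
$p_x$ and $p_y$ agree at $(0,q),$ and
\[\hat g_x(s,q)-\hat g_y(s,q)=
\hat g(s\mathbf{e}_x,q)-\hat g(s\mathbf{e}_y,q)=O(s^2).\]
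Lemma \ref{first-order} gives $g_x=g_y.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
The orders at the nodes of a tree are mutually independent. Indeed, for
a minimal node $S$ the order $\sigma[S]$ is $\sigma|_S,$ and the others
are the orders of $\sigma/S$ at the nodes of a tree on $N/S,$ so Lemma
\ref{basic} and induction apply. Thus 3.\ implies 2., and clearly 2.\
implies 1.

We derive 3.\ from 1.\ by induction on $|N|.$ If no function in
$\bigcup_i\F_i$ has a pole, all of them are constant and any coloured
tree will do. This covers $|N|=1.$ Otherwise give colour $i$ to the poles
of the members of $\F_i.$ From now on ``pole'' means any of these sets.
By Lemma \ref{cross} each pole has a single colour, and poles which cross
have the same colour. Let $K(S)$ be the connected component of the pole
$S$ in the graph whose edges are the crossing pairs of poles.

Choose $U$ minimal among the sets which contain a pole and cross no
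pole. Such sets exist, since $N$ is one. Choose a minimal pole
$S_0\subseteq U,$ and let $i$ be its colour.

\medskip\noindent{\em Step 1. For every pole $S\subseteq U,$ the union $W$
of $K(S)$ is $U.$}

A pole which crosses a subset of $U$ meets $U$ and does not contain it.
As it does not cross $U,$ it lies inside $U.$ Hence $W\subseteq U.$

Suppose a pole $T$ crosses $W.$ Then $T$ is not contained in any member
of $K(S).$ In particular $T\notin K(S),$ so $T$ crosses no member. Thus
each member is contained in $T$ or disjoint from it. By connectedness the
same alternative holds for all members, and so $T$ does not cross $W$
after all. Now $W=U$ by minimality.

\medskip\noindent{\em Step 2. No $S\in K(S_0)$ contains a pole $T$ of a
colour other than $i.$}

Suppose it does. The members of $K(T)$ have the colour of $T,$ so they do
not cross $S.$ As at the beginning of Step 1, they all lie inside $S.$
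By Step 1, $S=U.$ Then $S$ crosses no pole, so $K(S_0)=\{S\}$ and
$S_0=S\supsetneq T,$ contrary to the choice of $S_0.$

\medskip\noindent{\em Step 3. Every $g\in\F_j$ with $j\neq i$ is a
function of $\sigma/U.$}

By Step 2 and Lemma \ref{blind}, $g$ is a function of $\sigma/S$ for each
$S\in K(S_0).$ So $\partial\hat g/\partial p_x=\partial\hat g/\partial
p_y$ whenever $x,y$ lie in one member of $K(S_0).$ By connectedness and
Step 1, this holds for all $x,y\in U.$ Thus, for positive $p,$ the value
$\hat g(p)$ depends only on $p'=(p(U),p_{N\setminus U}).$

By Lemma \ref{module} we can write $g(\sigma)=g_\rho(\sigma/U)$ with
$\rho=\sigma|_U,$ and then
$\hat g(p)=\sum_\rho P_{p_U}(\rho)\hat g_\rho(p').$ For fixed $p'$ this is
constant in $p_U.$ By injectivity in Lemma \ref{basic}, first on $U$ and
then on $N/U,$ all $g_\rho$ are equal to one function $g'.$

\medskip\noindent{\em Step 4. Contraction of $U.$}

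Write likewise $f(\sigma)=f_\rho(\sigma/U)$ for $f\in\F_i.$ For $g$ as in
Step 3,
\[0=\Cov_p(f,g)=\sum_\rho P_{p_U}(\rho)\Cov_{p'}(f_\rho,g'),\]
so by injectivity every $\Cov_{p'}(f_\rho,g')$ vanishes. Replace $\F_i$
by the set of all $f_\rho,$ and each other $\F_j$ by the set of its
$g'.$ The new families satisfy 1.\ on the smaller set $N/U,$ so they have
a coloured tree. Expand its leaf $*$ into a node $U$ of colour $i$ whose
children are singletons. This is the required tree.
\end{proof}

\subsection{Consequences}

A $\PS$ event is {\em nontrivial\/} if neither it nor its complement is
empty.

\begin{corollary}\label{conseq}\
\begin{enumerate}
\item Pairwise universally independent $\PS$ events are mutually
independent under every assignment.
\item The $\PS$ events universally independent of a given one form a
Boolean algebra.
\item The largest number of nontrivial, pairwise universally independent
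$\PS$ events is $|\Omega|-1.$
\item For every assignment $p$ outside a proper algebraic subset of the
simplex, two $\PS$ events which are independent under $p$ are
universally independent.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1., apply Theorem \ref{tree} to the indicators. For 2., let $\F_1$
consist of the given event, and $\F_2$ of all events universally
independent of it. In 3., each event needs a node of its own colour. A
tree has at most $|\Omega|-1$ nodes, and a binary tree attains the bound.
For 4., exclude the zeros of the finitely many covariances of $\PS$
events which do not vanish identically.
\end{proof}

\begin{corollary}\label{simple}
Nontrivial $(a|b)$ and $(c|d)$ are universally independent in $\PS$ iff
$bd=\varnothing,$ or $d$ is contained in one of $ab,\,a^\C b,$ or $b$ is
contained in one of $cd,\,c^\C d.$
\end{corollary}
\begin{proof}
In each of these cases $b$ and $d$ are distinct nodes of a tree in which
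their children are $ab,a^\C b$ and $cd,c^\C d.$ Conversely, the only poles
of the two conditionals are $b$ and $d,$ respectively. By Lemma
\ref{cross} they are disjoint or strictly nested. If $d\subsetneq b,$ then
by Lemma \ref{blind} $p(ab)/p(b)$ depends on $p_d$ only through $p(d),$ so
$d$ cannot meet both $ab$ and $a^\C b.$ The other case is symmetric.
\end{proof}

\paragraph{Flatness is essential.}
Item 1.\ of Corollary \ref{conseq} fails for general events of the
sequence of trials. Fix an event $a\neq\varnothing,\Omega,$ let
$t=p(a),$ and let $\xi_n$ be the indicator of $a$ in trial $n.$ Define an
event $Z$ by cases:
\begin{itemize}
\item if $\xi_1=\xi_2,$ it holds when $\xi_3\xi_4=10,$ and also when
$\xi_3\xi_4=01$ and $\xi_5=\xi_6\neq\xi_1;$
\item if $\xi_1\neq\xi_2,$ it holds when $\xi_3\xi_4=10$ and
$\xi_5\xi_6\neq10.$
\end{itemize}
Given $\xi_1,\xi_2,$ the probability of $Z$ is
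$t(1-t)\bigl(1+(\xi_1-t)(\xi_2-t)\bigr).$ So $\xi_1,\xi_2,Z$ are pairwise
independent for all $p,$ and mutually independent for none. Each can be
reported by a $\TL$ formula which is false before time $6$ and constant
from then on. Hence item 1.\ fails in $\TT,$ too.

\section{Independence in $\TT$}

\subsection{Embeddings of the product space \cea}

The first embedding and the reverse embedding of $\PS$ in \cite{THR} are
two-valued, and preserve Boolean operations and probabilities. No
embedding with these properties preserves independence, even at a single
late time instant.

\begin{theorem}\label{noembed}
Let $|\Omega|\geq3.$ Let $\eta$ map flat expressions to functions
$\Omega^+\to\{0,1\}$ so that expressions denoting the same set of
sequences have the same image, $\land$ and $\sim$ are computed pointwise,
and $\pr_n(\eta(e))\to\pr_o(e)$ for all $e$ and all assignments. Then for
every sufficiently large $n$ there are two simple conditionals,
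universally independent in $\PS,$ whose images at time $n$ are dependent
under almost every assignment.
\end{theorem}
\begin{proof}
Partition $\Omega$ into nonempty events $a_1,a_2,a_3.$ For $i\neq j$ the
conditionals $(a_i|a_j^\C)$ and $(a_j^\C|\Omega)$ are universally
independent by Corollary \ref{simple}, and their conjunction is
$(a_i|\Omega).$ Put
\[A_i=\pr_n(\eta((a_i|\Omega))),\qquad
B_{ij}=\pr_n(\eta((a_i|a_j^\C))).\]
These are polynomials on the affine space $p(\Omega)=1.$ They converge to
nonconstant functions on the simplex, so they are nonconstant for large
$n.$ Independence of the two images at time $n$ means
$A_i=B_{ij}(1-A_j).$ If this holds on a set of positive measure, it holds
identically, and $\deg A_i>\deg A_j.$ That cannot happen for both $(i,j)$
and $(j,i).$
\end{proof}

\subsection{Independent copies of the calculus}

Two machines which can count become independent if one reads the odd
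trials and the other the even ones. Formulas of $\TL$ cannot tell these
apart. Nevertheless, the trials can be shared out.

\begin{theorem}\label{copies}
There are maps $\iota_1,\iota_2,\ldots:\TL\to\TL,$ which are injective
Boolean homomorphisms up to equivalence of formulas, such that under
every assignment:
\begin{enumerate}
\item $\Pr(\iota_j\varphi)=\Pr(\varphi)$ for all $j$ and $\varphi;$
\item the families of processes $\{\ce{\iota_j\varphi}:\varphi\in\TL\},$
$j=1,2,\dots,$ are mutually independent.
\end{enumerate}
\end{theorem}

So any conditionals $(\varphi_j|\psi_j)$ with $\Pr(\psi_j)>0$ can be
replaced by the mutually independent ones
$(\iota_j\varphi_j|\iota_j\psi_j),$ with the same asymptotic
probabilities. Composing the $\iota_j$ with the first embedding of
\cite{THR} gives infinitely many mutually independent embeddings of
$\PS.$

For the proof it is convenient to use two-sided i.i.d.\ sequences
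$\omega\in\Omega^{\mathbb Z}.$ A {\em block process\/} is one of the form
$X_t=F(\omega_{t-m},\dots,\omega_{t+m}),$ where $m$ and $F$ depend neither
on $t$ nor on the assignment. A {\em subcube\/} of $\Omega^\ell$ is
obtained by fixing the letters at some positions and leaving the other
positions {\em free.}

\begin{definition}
A {\em channel\/} is a block process $Y$ with values in
$\Omega\cup\{\blank\}$ such that, under every assignment $p,$ the set
$\{t:Y_t\neq\blank\}$ is almost surely unbounded above, and given this
set the values of $Y$ on it are independent with law $p.$

A block process $X$ is {\em $(\ell,\varepsilon)$-lazy\/} if $\Omega^\ell$
can be partitioned into subcubes with at most $\varepsilon\ell$ fixed
positions each, so that replacing $\ell$ consecutive letters of any
$\omega$ by a word from the same subcube leaves all of $X$ unchanged.
\end{definition}

Taking products of partitions shows that an $(\ell,\varepsilon)$-lazy
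process is $(k\ell,\varepsilon)$-lazy for all $k\geq1.$ Taking common
refinements shows that if $X$ is $(\ell,\varepsilon)$-lazy and $Y$ is
$(\ell,\delta)$-lazy, then the pair $(X,Y)$ is
$(\ell,\varepsilon+\delta)$-lazy.

\subsection{Construction of a channel}

Throughout this subsection $\ell\geq16$ is a power of $2,$ and $X$ is an
$(\ell,1/16)$-lazy block process with a fixed witnessing partition. From
letters which $X$ ignores we build a channel $Y,$ which is independent of
$X$ and is again lazy.

\paragraph{Tests.}
Fix an event $a\neq\varnothing,\Omega.$ The {\em bit\/} of a letter is $1$
if the letter is in $a,$ and $0$ otherwise. The {\em cell\/} $u$ is the
interval of positions $[u,u+\ell).$ Its content lies in one subcube of
the partition, which has at most $r=\ell/16$ fixed positions.

Let $w\in\{0,1\}^\ell$ have $n_0$ zeros and $n_1$ ones. For $\beta=0,1$
select the first $\max(n_\beta-r,0)$ free positions of the cell among
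those at which $w$ has $\beta.$ The cell {\em passes the test $w$\/} if
its bits agree with $w$ at all selected positions. Passing depends only
on the content of the cell, and implies agreement with $w$ at all but at
most $2r$ positions. The number of selected positions of each kind is
the same in all subcubes. Hence:

\begin{itemize}
\item[(P)] Take finitely many disjoint cells, and condition on their
subcubes and on all letters outside them. Then $X$ is determined, and
the free letters are independent with law $p.$ Each of the cells passes a
test $w$ with a probability $\pi_w>0$ which depends only on $w$ and $p.$
\end{itemize}

For $0\leq e<\log_2\ell$ let $w^e(i)$ be the binary digit of $i$ of
weight $2^e,$ where $0\leq i<\ell.$ Two cells at distance at most $\ell/2$
share at least $\ell/2>4r$ positions, so they cannot pass tests which
disagree on the whole overlap. This gives two kinds of {\em conflict:}

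\begin{itemize}
\item[(C1)] If $|u-u'|\leq\ell/2,$ then cell $u$ cannot pass $1^\ell$
while cell $u'$ passes $0^\ell.$
\item[(C2)] If $0<d\leq\ell/2$ and $d$ is an odd multiple of $2^e,$ then
cells $u$ and $u+d$ cannot both pass $w^e.$
\end{itemize}

\paragraph{Markers.}
Let $h\geq\log_2\ell+3$ be an integer, to be chosen later, and put
$D=(h^2+2)\ell.$ The {\em marker\/} $s\in\mathbb Z$ occupies $[s,s+D).$ Its
{\em slot\/} $k,$ for $0\leq k\leq h^2+1,$ is the cell $s+k\ell.$ The
following slots are used.

\[
\begin{array}{|l|l|c|}\hline
\text{Name}&\text{Slots}&\text{Test}\\\hline\hline
\text{head}&0&0^\ell\\\hline
\text{core}&1,\dots,h&0^\ell\\
&ih+1\text{ for }1\leq i<h&1^\ell\\
&h+2+e\text{ for }0\leq e<\log_2\ell&w^e\\\hline
\text{spare}&2h-1&0^\ell\\\hline
\text{data}&2h&\text{none}\\\hline
\text{tail}&h^2+1&1^\ell\\\hline
\end{array}
\]

A marker is {\em active\/} if all its core slots pass their tests. The
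marker $s$ is {\em shadowed\/} if some marker $s'$ with
$D-\ell/2<s-s'<D$ is active. A marker {\em fires\/} if
\begin{itemize}
\item it is active and its tail passes, and
\item its spare passes if it is shadowed, and its head passes if it is
not.
\end{itemize}
Let $Y_s$ be the first free letter in the data slot of $s$ if $s$ fires,
and $\blank$ otherwise. It depends only on the letters in $(s-D,s+D).$

The spare is there for markers which overlap too little to be in
conflict. In that case the later one gives up its head, and uses an
equally likely test elsewhere.

\begin{lemma}\label{exclusion}
Two markers at distance $0<d\leq h(h-1)\ell$ have core slots in conflict,
and so are not both active. Two markers at distance $0<d\leq D-\ell/2$ do
not both fire.
\end{lemma}
\begin{proof}
Let the markers be $s$ and $s+d.$ For $d\leq\ell/2$ use (C2). If
$1\leq i\leq h$ and
\[(i-1)h\ell+\ell/2\leq d\leq ih\ell+\ell/2,\]
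then slot $ih+1$ of $s$ is within $\ell/2$ of one of the slots $1,\dots,h$
of $s+d,$ and (C1) applies. The cases $i<h$ complete the first claim. The
case $i=h$ uses the tail of $s,$ and extends the second claim to all
$d\leq D-3\ell/2.$

Finally, let $D-3\ell/2<d\leq D-\ell/2$ and suppose both markers fire. If
$s+d$ were shadowed by $s',$ we would have $0<s-s'<3\ell/2$ with $s$ and
$s'$ active, contrary to the first claim. So the head of $s+d$ passes.
But it is within $\ell/2$ of the tail of $s,$ which contradicts (C1).
\end{proof}

\begin{lemma}\label{channel}
$Y$ is a channel, and is independent of $X$ under every assignment.
\end{lemma}
\begin{proof}
Let $\kappa>0$ be the product of the $\pi_w$ over the head, the core and
the tail. Let $A$ be an event determined by $X,$ let
$y_1,\dots,y_m\in\Omega,$ and let $s_1<\dots<s_m$ have all gaps greater
than $D-\ell/2.$ We claim that
\begin{equation}\label{corr}
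\Pr(A,\ Y_{s_1}=y_1,\dots,Y_{s_m}=y_m)=
\Pr(A)\,\kappa^m\prod_{i=1}^mp_{y_i}.
\end{equation}

Put $s=s_m$ and $B=A\cap\{Y_{s_i}=y_i\text{ for all }i<m\},$ and let $H$
be the event that $s$ is shadowed. Since the tail is not a part of the
core, $H$ depends only on letters before position $s.$

First condition on the subcubes of slots $1,\dots,h^2+1$ of $s$ and on
all other letters. The markers $s_i$ with $i<m$ end before slot $1$ of
$s,$ so $B\cap H$ is determined. On this event, $Y_s=y_m$ has conditional
probability $\kappa p_{y_m}$ by (P), because the spare has the same test
as the head.

Next condition on the subcubes of slots $0,\dots,h^2+1$ and on all other
letters. If $m>1$ and $s-s_{m-1}<D,$ then $B\setminus H$ is empty.
Otherwise the markers $s_i$ with $i<m$ end before position $s,$ so
$B\setminus H$ is determined. On this event, $Y_s=y_m$ again has
conditional probability $\kappa p_{y_m}.$ Adding up, we get
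$\Pr(B,\ Y_s=y_m)=\Pr(B)\kappa p_{y_m},$ and \eqref{corr} follows by
induction.

If some gap is at most $D-\ell/2,$ the markers cannot all fire, by Lemma
\ref{exclusion}. So for arbitrary $s_1<\dots<s_m$ the left-hand side of
\eqref{corr} equals
\[\Pr(A)\Pr(s_1,\dots,s_m\text{ all fire})\prod_ip_{y_i}.\]
By inclusion and exclusion these numbers determine the joint law of $X$
and $Y.$ Thus $Y$ is independent of $X,$ and is distributed as the set of
firing markers labeled by independent letters of law $p.$ By
\eqref{corr} the markers $D,2D,\dots$ fire independently with probability
$\kappa,$ so almost surely infinitely many of them do.
\end{proof}

\begin{lemma}\label{lazy}
For every $\delta>0$ one can choose $h$ so that $Y$ is $(L,\delta)$-lazy
for all sufficiently large $L.$
\end{lemma}
\begin{proof}
We describe a decision tree which reads at most $\delta L$ letters of an
interval $J$ of length $L,$ after which the unread letters of $J$ have no
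influence on $Y.$ Its leaves are the required subcubes. Below, the
constants in $O(\cdot)$ and $c_1,c_2>0$ depend only on $\ell.$

Read the first $2D$ and the last $2D$ letters of $J.$ This takes care of
each $Y_s$ whose window $(s-D,s+D)$ is not contained in $J.$ For the other
$Y_s$ it suffices to find the active markers contained in $J,$ and to
read all their used slots.

Divide the markers contained in $J$ into at most $1+L/(h(h-1)\ell)$ groups
of at most $h(h-1)\ell$ consecutive ones. We treat each group separately.
Initially all its members are {\em candidates,} and we discard a
candidate when we have read a core slot of it which fails.

By Lemma \ref{exclusion} any two candidates have core slots in conflict.
The union of these two slots is an interval of length at most $3\ell/2,$
which we call a {\em probe\/} for the pair. Reading it discards at least
one of the two. The group has $O(h^2)$ probes in all. A marker has $O(h)$
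core slots, so each probe contains core slots of only $O(h)$ markers.

Suppose $K\geq2$ candidates remain. Some probe serves at least
$c_1K^2/h^2$ pairs of them, and we read it. Each candidate belongs to
$O(h)$ of those pairs, so at least $\max(1,c_2K^2/h^3)$ candidates are
discarded. We start with $O(h^2)$ candidates. While $K\geq h^{7/4},$ each
step discards at least $c_2h^{1/2},$ so there are $O(h^{3/2})$ such steps.
After at most $h^{7/4}$ further steps at most one candidate remains, and
we read its $O(h)$ used slots.

Thus a group costs $O(h^{7/4})$ letters, and the total is at most
\[4D+O(h^{7/4})+O(Lh^{-1/4}).\]
Choose first $h$ and then $L$ large enough.
\end{proof}

Iterating the construction, we obtain

\begin{theorem}\label{split}
There is an infinite sequence of channels $Y^1,Y^2,\dots$ which are
mutually independent under every assignment.
\end{theorem}
\begin{proof}
We maintain that $X^j=(Y^1,\dots,Y^j)$ is
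$(\ell_j,(1-2^{-j})/16)$-lazy for some power of two $\ell_j\geq16.$ We
start with the constant process $X^0$ and $\ell_0=16.$ Given $X^j,$ Lemmas
\ref{channel} and \ref{lazy} provide a channel $Y^{j+1}$ which is
independent of $X^j,$ and is $(\ell_{j+1},2^{-j-1}/16)$-lazy for some
power of two $\ell_{j+1}\geq\ell_j.$ Then $X^{j+1}$ is lazy as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{copies}]
Fix $j.$ Shift $Y=Y^j$ in time so that $Y_t$ depends only on
$\omega_{t-m},\dots,\omega_t$ for some $m,$ and replace $Y_t$ by $\blank$
for $t\leq m.$ Now $Y$ depends only on $\omega_1,\omega_2,\dots.$ The
statement $Y_t\neq\blank$ is expressed by a formula $\theta,$ and for an
event $b$ the statement $Y_t\in b$ by a formula $b^*.$ Both need only the
modality $\PREV.$ Let $u_n$ be the word of nonblank values of $Y$ up to
time $n.$

Extend $\varphi\mapsto\varphi^*$ so that it commutes with the Boolean
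connectives, and
\begin{align*}
(\PREV\varphi)^*&=\PREV\bigl(\lnot\theta\Since(\theta\land\varphi^*)\bigr),\\
(\varphi\Since\psi)^*&=(\theta\to\varphi^*)\Since(\theta\land\psi^*).
\end{align*}
By induction, at each time $n$ at which $\theta$ holds, $\varphi^*$ has
the value of $\varphi$ on $u_n.$ Let $\varphi_0$ be the truth value of
$\varphi$ on a fixed one-letter word, and put
\[\iota_j\varphi=\bigl(\lnot\theta\Since(\theta\land\varphi^*)\bigr)\lor
(\lnot\PDIA\theta\land\varphi_0).\]
This formula evaluates $\varphi$ on $u_n,$ or on the fixed word if $u_n$
is empty. So $\iota_j$ is a Boolean homomorphism. It is injective, because
every word in $\Omega^+$ occurs as some $u_n$ with positive probability.

Since $Y^j$ is a channel, $|u_n|\to\infty$ almost surely, and given $|u_n|$
the letters of $u_n$ are independent with law $p.$ Therefore
\[\pr_n(\iota_j\varphi)=\Pr(|u_n|=0)\,\varphi_0+
\sum_{k\geq1}\Pr(|u_n|=k)\pr_k(\varphi)\longrightarrow\Pr(\varphi).\]
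Finally, all processes $\ce{\iota_j\varphi}$ are functions of $Y^j,$ so
their independence follows from Theorem \ref{split}.
\end{proof}

\section{Summary}

We have studied independence of conditionals over a finite space under
all strictly positive assignments at once.

\begin{itemize}
\item For flat expressions of the product space \cea{} it always comes
from a coloured tree of events. The same holds for zero correlation of
arbitrary statistics of a Plackett--Luce ranking.
\item Consequently, for such expressions pairwise universal independence
is mutual, and at most $|\Omega|-1$ nontrivial ones can enjoy it
together.
\item With at least three atoms, no probability preserving two-valued
Boolean embedding carries these independences over to $\TT.$
\item In $\TT$ pairwise universal independence need not be mutual, and
there are infinitely many universally independent copies of the whole of
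$\TL.$ We do not have a classification of all universally independent
pairs in $\TT.$
\end{itemize}

\end{document}
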